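# The Exact Cost of Differential Privacy for Hawkes Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hawkes process is usually fitted to one stream of dependent events, and these events are often sensitive. We determine how accurately a differentially private algorithm can estimate a smooth real functional of a multivariate Hawkes process with unknown nonparametric kernels. Let $T$ be the observation time and $\epsilon$ the privacy budget. Privacy is asymptotically free exactly when $\epsilon\sqrt T\to\infty$. When $\epsilon\sqrt T\to0$, the best possible error is asymptotically Laplace with scale $s_*/(T\epsilon)$. Here $s_*$ is the length of the gradient of the functional in Ornstein's $\bar d$ metric, which therefore takes the place of Fisher information. Under Gaussian differential privacy, one variational formula gives the exact local minimax risk in every regime. The bounds are attained by an estimator that is private on every input.

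## 1 Introduction

Hospital visits, payments and online posts form streams in which one event makes others more likely. The Hawkes process is the standard model for such data. An analyst may want to publish a number such as the mean count of type-$i$ events triggered by a type-$j$ event, without exposing any single event.

Zuo et al. (2022) posed this problem in terms of differential privacy. They call two streams neighbors when their bin counts differ by one event, and they run noisy gradient methods on a least squares loss. Their utility bounds concern the excess empirical loss and do not decrease with $T$, and their privacy proof assumes a bound on the observed data. This leaves open how accurate a private estimator can be, and which estimator is best.

The main obstacle is dependence. For independent records, the rate under strong privacy is set by the total variation distance between single-record laws. In a Hawkes process, each event is both a response to its past and a covariate for its future. Clipping its own contribution to the score does not control its influence.

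We show that the right quantity is the least rate of insertions and deletions that turns one process into another. This is Ornstein's $\bar d$ distance. We prove that it is locally a norm $\|\cdot\|_\theta$ on the parameters. For a functional $\psi$ with derivative $\dot\psi$, put
$$\sigma_*=\sup_u\frac{\dot\psi(u)}{\sqrt{I_\theta(u)}},\qquad s_*=\sup_u\frac{\dot\psi(u)}{\|u\|_\theta},\tag{1}$$
where $I_\theta$ is the Fisher information and $u$ ranges over the nonzero directions of the model. The local minimax mean squared error under $\epsilon$-differential privacy is asymptotic to
$$\frac{\sigma_*^2}{T}\quad\text{if }\epsilon\sqrt T\to\infty,\qquad\qquad \frac{2s_*^2}{T^2\epsilon^2}\quad\text{if }\epsilon\sqrt T\to0 .$$

To our knowledge, these are the first exact private minimax risks for a single trajectory of a dependent process. Our contributions are the following: (1) we identify the local geometry of $\bar d$ for Hawkes processes; (2) we give an estimator with privacy and utility guarantees; (3) we prove matching lower bounds for all private algorithms; (4) we show that the direct analogue of the formula for independent records can be wrong by a factor of order $\sqrt d$ in a network with $d$ event types.

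Section 2 reviews earlier work. Section 3 defines privacy and studies $\bar d$. Section 4 contains the estimator and the main theorem. Section 5 gives examples, and Section 6 discusses what remains open.

**Notations:** We write $[d]=\{1,\dots,d\}$. A *direction* $u=(u_i,u_{ij})$ consists of $d$ numbers and $d^2$ integrable functions on $(0,1]$. We set $\|u\|_1=\sum_i|u_i|+\sum_{ij}\int|u_{ij}|$ and define $\|u\|_2$ similarly. For a linear functional $\ell(u)=\sum_i\ell_iu_i+\sum_{ij}\int\ell_{ij}u_{ij}$, the norms $\|\ell\|_\infty$ and $\|\ell\|_2$ are those of its coefficients. Parameters converge in $\|\cdot\|_1$. Constants $c,C>0$ depend only on the model class and on $\psi$.

## 2 Background

$\diamond$ **Hawkes process.** We take the memory length as the unit of time. For $\theta=(\eta_i,h_{ij})$, the intensity of type $i$ given a stream $x$ is
$$\lambda_i^\theta(t;x)=\eta_i+\sum_{(t',j)\in x,\ t-1\le t'<t}h_{ij}(t-t').$$
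This is linear in $\theta$, so $\lambda^u_i$ is defined for every direction $u$. The process is a Poisson superposition of branching cascades (Hawkes and Oakes, 1974), and it regenerates whenever its memory window is empty (Costa et al., 2020). Without privacy, Duverger and Rousseau (2026) develop its semiparametric efficiency theory, and Davis and Kresin (2026) study its martingale estimating equations.

$\diamond$ **Differential privacy** was introduced by Dwork et al. (2006), and its Gaussian version by Dong et al. (2022). For independent data, Smith (2011) showed that privacy can be asymptotically free. McMillan et al. (2022), building on Canonne et al. (2019), obtained local minimax rates up to constants and located the transition at $\epsilon\asymp n^{-1/2}$. Theirs is the closest earlier result. Steinberger (2024) treats efficiency in the local model.

Lower bounds by coupling appear in Acharya et al. (2018), and the description of private tests through a noise distribution function appears in Awan and Vadhan (2023). Trading variance against sensitivity goes back to robust statistics (Hampel, 1974; Künsch, 1984; Avella-Medina, 2021). For Hawkes processes, Ghassemi et al. (2022) give upper bounds for a univariate exponential kernel. They protect whole cascades, with a guarantee that holds with high probability under the model.

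$\diamond$ **Ornstein's distance** (Ornstein, 1973) compares stationary processes by their best coupling. Papantoni-Kazakos and Gray (1979) used a version of it to define robustness. It is explicit for ordered chains (Galves et al., 2010), but even for Markov chains the best coupling need not be Markov (Ellis, 1976).

## 3 Differential Privacy and Ornstein's Distance for Hawkes Process

Fix $B>1$ and $\rho\in(0,1)$. Let $\Theta_0$ consist of all $\theta$ with $B^{-1}\le\eta_i\le B$ and $0\le h_{ij}\le B$ such that the matrix $(\int h_{ij})$ has spectral radius at most $\rho$. Under $\mathbb P_\theta$, let $N$ be the stationary Hawkes process. We observe its events in $(0,T]$.

**Definition 1 (Neighboring Streams).** A stream is a finite subset of $\mathbb R\times[d]$ with distinct times. Two streams are neighbors, written $x\sim x'$, if they differ by one event. We put $\operatorname{Lip}(F)=\sup_{x\sim x'}|F(x)-F(x')|$.

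**Definition 2 (Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\mathbb P[\mathcal A(x)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(x')\in S]+\delta$$
for all $x\sim x'$ and all measurable $S$. It is $\epsilon$-GDP if instead $\Phi^{-1}(\mathbb P[\mathcal A(x)\in S])\le\Phi^{-1}(\mathbb P[\mathcal A(x')\in S])+\epsilon$, where $\Phi$ is the standard normal distribution function.

Adding an event changes one bin count by one. So every algorithm that is private in the sense of Zuo et al. (2022), for any bin size, satisfies Definition 2.

**Definition 3 (Ornstein's Distance).** Let $D_T(\theta,\theta')$ be the supremum of $\mathbb E_\theta F-\mathbb E_{\theta'}F$ over functions $F$ of the events in $(0,T]$ with $\operatorname{Lip}(F)\le1$. It is superadditive in $T$, and we set
$$\bar d(\theta,\theta')=\lim_{T\to\infty}D_T/T=\sup_TD_T/T .$$
By Kantorovich duality, $D_T$ is the least expected number of unmatched events in a coupling of the two processes on $(0,T]$.

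**Definition 4 (Local Statistic).** A local statistic is a bounded measurable function $g$ of the events in a bounded interval, called its window. Write $x-a$ for the stream shifted back by $a$, and $S_Tg(x)=\int_0^Tg(x-a)\,da$. The sensitivity and the long-run variance of $g$ are
$$s(g)=\sup_{x\sim x'}\int_{\mathbb R}|g(x-a)-g(x'-a)|\,da,\qquad \sigma_\theta^2(g)=\lim_{T\to\infty}\frac{\operatorname{Var}_\theta S_Tg(N)}{T}.$$
We write $\dot g_\theta$ for the derivative of $\theta\mapsto\mathbb E_\theta g(N)$, which exists by Lemma A.1.

Both $s$ and $\sigma_\theta$ are seminorms, and $\operatorname{Lip}(S_Tg)\le s(g)$.

**Theorem 1 (Local Geometry).** For $\theta\in\Theta_0$, let
$$\|u\|_\theta=\sup\{\dot g_\theta(u):s(g)\le1\}.$$
This norm is continuous in $\theta$ and satisfies $c\|u\|_1\le\|u\|_\theta\le C\|u\|_1$. As $\theta',\theta''\to\theta$ in $\Theta_0$,
$$\bar d(\theta',\theta'')=(1+o(1))\,\|\theta'-\theta''\|_\theta .$$

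## 4 Efficient Private Estimation of Hawkes Process

We state an efficiency bound, give an estimator that attains it, and then show that it cannot be improved. Proofs are in the appendix.

### 4.1 An Efficiency Bound

**Assumption 1.** Fix $\beta\in(1,2]$. The space $\mathcal U$ is either the space of all directions with $\beta$-Hölder kernels (the nonparametric model) or a finite-dimensional subspace of it. The model $\Theta$ consists of those $\theta\in\Theta_0$ in a fixed translate of $\mathcal U$ whose kernels have Hölder norm at most $B$.

We call $\theta$ *interior* if, in each finite-dimensional subspace of $\mathcal U$, all small enough $u$ satisfy $\theta+u\in\Theta$.

**Assumption 2.** The functional $\psi:\Theta\to\mathbb R$ satisfies
$$|\psi(\theta')-\psi(\theta)-\dot\psi_\theta(\theta'-\theta)|\le C\|\theta'-\theta\|_1^2,$$
where the linear functionals $\dot\psi_\theta$ are bounded and continuous in $\theta$ for the norm $\|\cdot\|_\infty$.

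Examples are the baselines $\eta_i$, the branching ratios $\int h_{ij}$, the average of $h_{ij}$ over a bin, and smooth functions of finitely many of these.

Call $g$ an *influence statistic* at $\theta$ if $\dot g_\theta=\dot\psi_\theta$ on $\mathcal U$. The efficiency bound is
$$V_\theta(\kappa)=\inf\{\sigma_\theta^2(g)+\kappa\,s(g)^2:\ g\text{ is an influence statistic at }\theta\}.$$
Let $I_\theta(u)=\sum_i\mathbb E_\theta[\lambda_i^u(0;N)^2/\lambda_i^\theta(0;N)]$, and define $\sigma_*$ and $s_*$ by (1) with $u\in\mathcal U$.

**Theorem 2 (Fisher and Ornstein Limits).** At an interior $\theta$, the infima of $\sigma_\theta(g)$ and of $s(g)$ over influence statistics are $\sigma_*$ and $s_*$. Moreover,
$$V_\theta(\kappa)\ge\sigma_*^2+\kappa s_*^2,\qquad\lim_{\kappa\to0}V_\theta(\kappa)=\sigma_*^2,\qquad\lim_{\kappa\to\infty}V_\theta(\kappa)/\kappa=s_*^2 .$$

### 4.2 A Differentially Private One-Step Estimator

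From now on $\epsilon=\epsilon_T\le1$ and $T\epsilon\to\infty$. Put
$$\kappa_T=\frac1{T\epsilon^2},\quad r=\frac1{\sqrt T}+\frac1{T\epsilon},\quad L=\lceil\log(1/r)\rceil,\quad T_0=\frac TL,\quad T_1=T-2T_0-L .$$
The noise $\xi$ is either standard Laplace, with variance $\nu=2$, or standard normal, with variance $\nu=1$.

The pilot estimator uses moments at which the history is very simple. A *trigger of kind* $j\in[d]$ is a type-$j$ event at a time $t$ with no event in $[t-1,t)$. A *trigger of kind* $0$ is an integer $t$ with no event in $(t-1,t]$. The *record* of a trigger is the type $i$ and lag $\tau$ of the first event in $(t,t+1]$, or a blank if there is none. With $h_{i0}=0$, a record of kind $j$ has sub-density
$$q^\theta_{ij}(\tau)=(\eta_i+h_{ij}(\tau))\exp\Big(-\sum_k\int_0^\tau(\eta_k+h_{kj})\Big).$$

**Algorithm 1: Private Pilot.**

1. Let $n=\lfloor c_0T_0\rfloor$, where $c_0>0$ is a small constant. For each kind, keep the records of the first $n$ triggers in $[2,T_0-1]$, padding with blanks if necessary.
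2. Split $(0,1]$ into $m=\lceil r^{-1/(\beta+1)}\rceil$ equal cells. On a cell $I$, let $e_I$ increase linearly from $-1$ to $1$.
3. For each $i,j,I$, sum $1$ and sum $e_I(\tau)$ over the records of kind $j$ with type $i$ and lag $\tau\in I$. Add an independent copy of $20\xi/\epsilon$ to each sum and divide by $n$. Call the results $A_{ijI}$ and $A'_{ijI}$.
4. Set $\hat q_{ij}=m(A_{ijI}+3A'_{ijI}e_I)$ on $I$. Output a minimizer $\hat\theta$ of $\|q^{\theta}-\hat q\|_1$ over a fixed finite $r$-net of $\Theta$ for the metric $\|q^\theta-q^{\theta'}\|_1$.

**Algorithm 2: Private One-Step Estimation.**

1. Compute $\hat\theta$ by Algorithm 1.
2. Among influence statistics at $\hat\theta$ with window $(0,L]$ and $|g|\le L$, choose $g$ minimizing $\sigma^2_{\hat\theta}(g)+\nu\kappa_Ts(g)^2$ to within $1/L$.
3. Output the following number, clipped to $[\min_\Theta\psi,\max_\Theta\psi]$:
$$\hat\psi=\psi(\hat\theta)+\frac1{T_1}\int_{2T_0}^{T-L}g(x-a)\,da-\mathbb E_{\hat\theta}g+\frac{s(g)}{T_1\epsilon}\,\xi .$$

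Step 2 is a convex program that depends on the data only through $\hat\theta$. It is feasible once $r$ is below a constant, by Lemma A.2. For larger $r$ the algorithm outputs a constant.

**Theorem 3 (Privacy Guarantee).** With no assumption on the input stream, Algorithm 2 is $(\epsilon,0)$-DP with Laplace noise and $\epsilon$-GDP with normal noise.

**Theorem 4 (Utility Guarantee).** Under Assumptions 1 and 2, for every sequence $\theta_T\to\theta$ in $\Theta$,
$$T\,\mathbb E_{\theta_T}(\hat\psi-\psi(\theta_T))^2\le V_\theta(\nu\kappa_T)+o(1+\kappa_T).$$

### 4.3 The Exact Minimax Risk

Take radii $\varrho_T\to0$ with $\varrho_T/r\to\infty$. For a class of private algorithms, the local minimax risk is
$$R_T=\inf_{\mathcal A}\ \sup_{\theta'\in\Theta,\ \|\theta'-\theta\|_1\le\varrho_T}\mathbb E_{\theta'}(\mathcal A-\psi(\theta'))^2 .$$

**Theorem 5 (Exact Minimax Risk).** Let Assumptions 1 and 2 hold. Let $\theta$ be interior, and suppose that $\dot\psi_\theta$ is not identically zero on $\mathcal U$.

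(a) Over $\epsilon$-GDP algorithms, $R_T=(1+o(1))V_\theta(\kappa_T)/T$.

(b) Over $(\epsilon,\delta)$-DP algorithms with $0\le\delta=o(\epsilon)$,
$$R_T=(1+o(1))\begin{cases}\sigma_*^2/T&\text{if }\epsilon\sqrt T\to\infty,\\ 2s_*^2/(T\epsilon)^2&\text{if }\epsilon\sqrt T\to0.\end{cases}$$
In all cases, $(1-o(1))V_\theta(\kappa_T)\le TR_T\le(1+o(1))V_\theta(2\kappa_T)$.

(c) In the second case of (b), for each $t>0$, the local minimax value of $\mathbb P_{\theta'}(T\epsilon|\mathcal A-\psi(\theta')|\ge t)$ tends to $e^{-t/s_*}$.

Algorithm 2 attains all the upper bounds without knowing $\theta$.

By Theorem 2, the non-private risk $\sigma_*^2/T$ is therefore attainable if and only if $\epsilon\sqrt T\to\infty$.

The theorem also holds for the bin-count definition of Zuo et al. (2022), provided the bins are fine enough. The lower bounds apply at every bin size. For the upper bounds, place the events uniformly at random in their bins and run Algorithm 2. Neighboring counts give coupled neighboring streams, so privacy is kept. Relative to a Poisson process, the density of the new stream is the conditional expectation of the old density given the counts. For fixed $T$ it converges in $L^1$ along dyadic bins, uniformly over the compact set $\Theta$.

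## 5 Examples

Let $m_i$ be the mean size of the cascade started by a type-$i$ event, counting that event. Generating two nearby processes forward in time from shared randomness suggests the edit rate
$$J_\theta(u)=\sum_im_i\,\mathbb E_\theta|\lambda_i^u(0;N)| .$$
This is the direct analogue of the total variation formula for independent records.

**Proposition 6.** (a) We have $\|u\|_\theta\le J_\theta(u)$, with equality if $u\ge0$.

(b) In the nonparametric model, let $\psi=\sum_{i\ge2}\int h_{i1}$ be the total influence of type 1 on the other types. At $\eta\equiv1$, $h\equiv0$,
$$s_*\ge\sqrt{d-1},\qquad\text{whereas}\qquad\sup_u\dot\psi(u)/J_\theta(u)\le e .$$
Both bounds hold up to a factor of two at all sufficiently close interior points.

For instance, take $d=1$ with the baseline and the shape of the kernel known. Part (a) gives $s_*=(1-K)^2/\eta$ for the branching ratio $K=\int h$.

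Part (b) shows that the forward formula can miss the true cost by an unbounded factor. The cheap way to make type 1 look influential is to edit its own events according to what the other types do afterwards. A private algorithm must be insensitive to such edits too.

## 6 Conclusion and Discussion

Private estimation of a Hawkes process is governed by two norms. Fisher information measures the sampling error, and Ornstein's distance measures the error forced by privacy.

Under $(\epsilon,\delta)$-DP with $\epsilon\sqrt T$ tending to a positive constant, we determine the risk only within a factor of two. The dimension, memory length and stability margin are fixed throughout. We claim no running time for the convex program. Our guarantee protects single events, and the exact cost of protecting whole cascades remains open.

## A Preliminary Lemmas

Immigrants of type $i$ arrive at rate $\eta_i$. An event $(t',j)$ has type-$i$ children at rate $h_{ij}(t-t')$. Write $\Gamma_{t,i}$ for an independent cascade rooted at $(t,i)$, including its root. A *block* $Y$ of length $L$ is the union of the cascades of the immigrants in $(0,L]$. Thus $N$ is a union of independent shifted blocks. Outside Appendices D and E, $L\ge1$ is a free parameter.

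We treat two settings together.

- *Block setting:* $X=Y$, the function $F$ is arbitrary, and $W=\mathbb R$. The baseline term of $\lambda^u$ is present only on $(0,L]$.
- *Stationary setting:* $X=N$, and $F$ depends only on an interval $W$ of length $L$.

The cascade representation gives four facts, uniformly over $\Theta_0$.

**(P1)** Cascade sizes have a bounded exponential moment, and the duration of a cascade is at most its size. So the cascades of immigrants before time $0$ have at most $C$ expected events after time $0$. They reach beyond time $a$ with probability at most $Ce^{-ca}$.

**(P2)** Let $u=\theta'-\theta\ge0$. Given $X$, draw Poisson roots with intensities $\lambda^u_i(t;X)$ and attach $\theta'$-cascades to them. The union $X'$ of these with $X$ has parameter $\theta'$. The same construction gives $\Gamma\subset\Gamma'$ with $\mathbb E|\Gamma'\setminus\Gamma|\le C\|u\|_1$, and $\mathbb E|(X'\setminus X)\cap W|\le CL\|u\|_1$. Unordered parameters are compared through $\theta\wedge\theta'\in\Theta_0$.

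**(P3)** The Poincaré inequality for the Poisson process of cascades (Last and Penrose, 2017) bounds a variance by the integrated mean square effect of one added cascade. Hence $\operatorname{Var}F(X)\le CL\operatorname{Lip}(F)^2$. In particular, $\sigma_\theta(g)\le Cs(g)$.

**(P4)** Let $|g|\le L$, with a window of length $L$. By (P1), the covariance of $g(N)$ and $g(N-a)$ has absolute value at most $CL^2\min(1,e^{-c(|a|-L)})$. By (P2), it changes by at most $CL^3\|\theta-\theta'\|_1$ between two parameters. Integrating the first bound, and then the geometric mean of the two bounds, gives
$$\operatorname{Var}_\theta S_Tg=T\sigma_\theta^2(g)+O(L^4),\qquad|\sigma^2_\theta(g)-\sigma^2_{\theta'}(g)|\le CL^4\|\theta-\theta'\|_1^{1/2}.$$

**Lemma A.1 (Expansion).** In either setting, let $\operatorname{Lip}(F)\le1$ and put
$$\dot F_\theta(u)=\sum_i\int\mathbb E_\theta\big[\lambda_i^u(t;X)\{F(X\cup\Gamma_{t,i})-F(X)\}\big]\,dt.\tag{2}$$
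For $\theta,\theta'\in\Theta_0$, we have $\|\dot F_\theta\|_\infty\le CL$, $\|\dot F_\theta-\dot F_{\theta'}\|_\infty\le CL^2\|\theta-\theta'\|_1$, and
$$|\mathbb E_{\theta'}F-\mathbb E_\theta F-\dot F_\theta(\theta'-\theta)|\le CL^2\|\theta'-\theta\|_1^2 .$$

*Proof.* By passing through $\theta\wedge\theta'$, we may assume $u=\theta'-\theta\ge0$. Use (P2), and let
$$\mu(t)=\max_i\mathbb E|\Gamma'_{t,i}\cap W|\le Ce^{-c\operatorname{dist}(t,W)},\qquad U_v=\sum_i\int\lambda_i^{|v|}(t;X)\mu(t)\,dt .$$
Then $(\mathbb EU_v^2)^{1/2}\le CL\|v\|_1$. For blocks this follows from $U_v\le C(L+|Y|)\|v\|_1$. In the stationary setting it follows from Minkowski's inequality, since counts in unit intervals have bounded second moments. This proves the first claim.

Given $X$, the new cascades form a Poisson process, and one of them meets $W$ with probability at most $U_u$. Add them in random order. The Mecke formula gives
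$$\mathbb E[F(X')-F(X)\mid X]=\sum_i\int\lambda^u_i(t;X)\,\mathbb E[F(X\cup\Pi\cup\Gamma'_{t,i})-F(X\cup\Pi)\mid X]\,dt,$$
where $\Pi$ is the union of a random thinning of the new cascades. Dropping $\Pi$ costs at most $2U_u^2$. Replacing $\Gamma'$ by $\Gamma$ costs, in expectation, at most
$$\sum_i\int\mathbb E\lambda_i^u(t;X)\ \mathbb E|(\Gamma'_{t,i}\setminus\Gamma_{t,i})\cap W|\,dt\le CL\|u\|_1^2 .$$
This proves the third claim.

For the second claim, start from (2) for $\dot F_{\theta'}(v)$. Replace $X'$ by $X$ in $\lambda^v$, then replace $X'$ by $X$ inside the braces, and then replace $\Gamma'$ by $\Gamma$. The first and third steps each cost at most $CL\|u\|_1\|v\|_1$. The second costs at most $2\mathbb E[U_uU_v]$. ∎

Since $B$ and $\rho$ may be enlarged, $\dot F_\theta(u)$ is the right derivative of $\alpha\mapsto\mathbb E_{\theta+\alpha u}F$ at zero for every bounded $u\ge0$. These directions determine $\dot F_\theta$. Below, $f$ denotes a function of a block and $g$ a local statistic. We omit $\theta$ when it is fixed.

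A *weight* $\phi=(\phi_i)$ is a function of the events in $[-1,0)$. Put
$$\ell_\phi(u)=\sum_i\mathbb E[\phi_i\lambda_i^u(0;N)],\qquad\|\phi\|^2=\sum_i\mathbb E[\phi_i^2\lambda_i^\theta(0;N)].$$
Suppose that $\phi$ is bounded and vanishes when its window has more than $M$ events. Writing $x_i$ for the counting measure of type $i$, define
$$g_\phi(x)=\sum_i\int_{(0,1]}\phi_i(x-t)\,\{x_i(dt)-\lambda_i^\theta(t;x)\,dt\}.$$
At most $M+1$ events contribute to the sum, so $g_\phi$ is a local statistic. Its mean under $\theta+\alpha u$ is $\alpha\sum_i\mathbb E_{\theta+\alpha u}[\phi_i\lambda_i^u(0;N)]$, so $\dot g_\phi=\ell_\phi$. The martingale isometry gives $\sigma(g_\phi)=\|\phi\|$.

**Lemma A.2 (Prescribed Derivative).** If $\|\ell\|_\infty<\infty$, there is such a weight with $\ell_\phi=\ell$, $\|\phi\|\le C\|\ell\|_2$, and $\sup|g_\phi|+s(g_\phi)\le C\|\ell\|_\infty$.

*Proof.* The number of cascades meeting $[-1,0)$ is Poisson with bounded mean, so this window is empty with probability $p\ge c$. Let $p_j(\tau)$ be the probability density that it contains exactly one event, of type $j$, at time $-\tau$. Conditioning on $[-2,-1)$ being empty shows that $p_j\ge c$.

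Set $\phi_i=\ell_{ij}(\tau)/p_j(\tau)$ on these one-event histories. Set $\phi_i=(\ell_i-\sum_j\int\ell_{ij})/p$ on the empty history, and $\phi_i=0$ otherwise. On the two kinds of history, $\lambda_i^u$ equals $u_i+u_{ij}(\tau)$ and $u_i$, respectively. Hence $\ell_\phi=\ell$. The bounds follow from $p,p_j\ge c$. ∎

The next lemma is the central step. Blocks are independent, but they are not observed. The lemma turns any function of a block into an observable statistic at asymptotically no cost.

**Lemma A.3 (From Blocks to Local Statistics).** There are numbers $\gamma_L\to0$, independent of $\theta\in\Theta_0$, with the following property for large $L$. For every block function with $\operatorname{Lip}(f)\le1$, there is a local statistic with $|g|\le C$ and window length at most $2L$ such that
$$\dot g=\dot f/L,\qquad s(g)\le1+\gamma_L,\qquad\sigma(g)\le\sqrt{\operatorname{Var}f(Y)/L}+\gamma_L .$$

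*Proof. Step 1: truncate.* Center $f$, and let $f_1$ be $f$ clipped to $[-L^{3/4},L^{3/4}]$. Both $f_1$ and $f-f_1$ are 1-Lipschitz. The increment of $f-f_1$ in (2) vanishes unless $|f(Y)|>L^{3/4}/2$ or $|\Gamma|>L^{3/4}/2$. The first event has probability at most $CL^{-1/2}$ by (P3). Since $\sum_i\int|\lambda_i^u|\le(L+|Y|)\|u\|_1$, Cauchy–Schwarz and (P1) give $\|\dot f-\dot f_1\|_\infty\le CL^{3/4}$.

*Step 2: remove events after time $L$.* For a stream $x$ in $(0,L]$, let $\Xi(x)$ be the random set of children of $x$ born after $L$, together with their descendants. Put
$$f_2(x)=\mathbb Ef_1(x\cup\Xi(x))-\mathbb Ef_1(Y),$$
and let $f_2$ ignore events outside $(0,L]$. Then $f_2(Y)$ is a centered conditional expectation of $f_1(Y)$. So $|f_2|\le2L^{3/4}$ and $\operatorname{Var}f_2\le\operatorname{Var}f$.

An added event changes $f_2$ by at most $1$ if its time is at most $L-1$, and by at most $C$ otherwise. In (2), the integrands for $f_1$ and $f_2$ agree for $t\le L$. Later times contribute at most $C\|u\|_1$ by (P1). Hence $\|\dot f-\dot f_2\|_\infty\le CL^{3/4}$.

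*Step 3: start windows at regeneration times.* Let $\chi(a)$ indicate that $(a-1,a]$ is empty, so that $\mathbb E\chi=p$. Put $D=L^{1/8}$, $\bar p=p+D^{-1/4}$, and
$$w(a)=\chi(a)\,\mathbf 1\Big\{\int_{a-D}^a\chi\le\bar pD\Big\}.$$
By (P3) and Chebyshev's inequality, $p_w=\mathbb Ew(0)\ge p-CD^{-1/2}$.

Let $I$ be an interval of length $D$. Whenever $a\in I$ and $w(a)=1$, the integral of $w$ over $I\cap(-\infty,a]$ is at most $\bar pD$. Taking the supremum over such $a$ gives $\int_Iw\le\bar pD$. Thus, for every stream and every $t$,
$$\int_{t-L}^tw(a)\,da\le\bar p(L+D).\tag{3}$$
Define $g_0=w(0)f_2/(p_wL)$. On the event $w(0)=1$, and given the past, $N\cap(0,L]$ has the law of $Y\cap(0,L]$. So $\mathbb E_{\theta'}g_0=\mathbb E_{\theta'}w(0)\,\mathbb E_{\theta'}f_2(Y)/(p_wL)$ for every $\theta'$. Since $\mathbb E_\theta f_2(Y)=0$, we get $\dot g_0=\dot f_2/L$.

An event added at time $t$ changes $f_2(x-a)$ only for $a\in[t-L,t)$. It changes $w(a)$ only for $a\in[t,t+D+1]$. By (3),
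$$s(g_0)\le\frac{\bar p(L+D)+C+2L^{3/4}(D+1)}{p_wL}=1+o(1).$$

*Step 4: bound the variance.* By martingale representation (Brémaud, 1981),
$$f_2(Y)=\sum_i\int_0^L\varphi_i\,(dY_i-\lambda_i\,dt),\qquad\mathbb E\sum_i\int_0^L\varphi_i^2\lambda_i\,dt=\operatorname{Var}f_2,$$
for predictable $\varphi_i$. Let $\varphi_i^a(t)$ be the same integrand computed from $N\cap(a,a+L]$, and zero for $t\notin(a,a+L]$. By regeneration and Fubini's theorem,
$$S_Tg_0=\frac1{p_wL}\sum_i\int\Big(\int_0^Tw(a)\varphi^a_i(t)\,da\Big)(dN_i-\lambda_i\,dt).$$
The inner integral is predictable. By (3), its square is at most $\bar p(L+D)\int_0^Tw(a)\varphi_i^a(t)^2\,da$. The isometry then gives
$$\sigma^2(g_0)\le\frac{\bar p(L+D)}{p_wL}\cdot\frac{\operatorname{Var}f_2}{L}.$$
The first factor tends to $1$, and the second is bounded by (P3).

Finally, add to $g_0$ the statistic of Lemma A.2 for $\ell=(\dot f-\dot f_2)/L$, which satisfies $\|\ell\|_\infty\le CL^{-1/4}$. ∎

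**Lemma A.4 (Compactness).** Fix $\theta$ and $L$. Suppose that $\sup_n\operatorname{Lip}(f_n)<\infty$, and that $\limsup_n|f_n(y)-f_n(y')|\le\Lambda$ for each pair $y\sim y'$. Then there is $f$ with $\operatorname{Lip}(f)\le\Lambda$ and $\operatorname{Var}f\le\limsup_n\operatorname{Var}f_n$. It satisfies $\dot f(u)=\lim_n\dot f_n(u)$ for every bounded $u$ for which this limit exists.

*Proof.* Normalize so that $f_n(\emptyset)=0$. Let $\mathbf 1$ be the all-ones direction, and define a finite measure on streams by
$$\omega(S)=\mathbb P(Y\in S)+\sum_i\int\mathbb E\big[\lambda_i^{\mathbf 1}(t;Y)\{1_S(Y)+1_S(Y\cup\Gamma_{t,i})\}\big]\,dt .$$
It integrates $|y|^2$, so $(f_n)$ is bounded in $L^2(\omega)$. By weak compactness and Mazur's lemma, there are convex combinations $\tilde f_n$ of $\{f_k:k\ge n\}$ that converge in $L^2(\omega)$ and almost everywhere. Put $f=\limsup_n\tilde f_n$ pointwise. This function is finite and $\Lambda$-Lipschitz everywhere. The variance is convex and continuous on $L^2(\omega)$. For bounded $u$, the map $f\mapsto\dot f(u)$ is linear and continuous there. ∎

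## B Proof of Theorem 1

Let $a_L(u)=\sup\{\dot f_\theta(u)/L:\operatorname{Lip}(f)\le1\}$. By Lemma A.1, $a_L(u)\le C\|u\|_1$. Put $u=\theta''-\theta'$ and $\zeta=\|\theta'-\theta\|_1+\|\theta''-\theta\|_1$.

Take a 1-Lipschitz function $F$ of the events in $(0,T]$. Deleting the blocks before time $0$ changes its mean by at most $C$. Switch the next $\lceil T/L\rceil$ blocks from $\theta'$ to $\theta''$ one at a time. Each switch compares the two means of a 1-Lipschitz block function. Lemma A.1 and $T\to\infty$ give
$$\bar d(\theta',\theta'')\le a_L(u)+CL\zeta\|u\|_1.\tag{4}$$
Taking $F=S_Tg$ in Definition 3 gives
$$\mathbb E_{\theta''}g-\mathbb E_{\theta'}g\le s(g)\,\bar d(\theta',\theta'').\tag{5}$$

For bounded $v$, apply (4) and (5) to $\theta'=\theta+\alpha v_-$ and $\theta''=\theta+\alpha v_+$, and let $\alpha\downarrow0$. This gives $\|v\|_\theta\le a_L(v)$, which extends to all $v$ by density. With Lemma A.3,
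$$\|v\|_\theta\le a_L(v)\le(1+\gamma_L)\|v\|_\theta.\tag{6}$$
Hence $\|v\|_\theta\le C\|v\|_1$. Lemma A.2, applied with the coefficients of $\ell$ equal to the signs of $v$, gives $\|v\|_\theta\ge c\|v\|_1$. Each $a_L(v)$ is Lipschitz in $\theta$ by Lemma A.1, so (6) gives continuity.

Finally, apply (5) and Lemma A.1 to the statistics of Lemma A.3:
$$(1+\gamma_L)\,\bar d(\theta',\theta'')\ge a_L(u)-CL^2\zeta\|u\|_1 .$$
Together with (4) and (6), this shows that $|\bar d(\theta',\theta'')-\|u\|_\theta|\le C(\gamma_L+L^2\zeta)\|u\|_\theta$. Let $\zeta\to0$ and then $L\to\infty$. ∎

## C Proof of Theorem 2

*Sensitivity.* An influence statistic satisfies $\dot\psi(u)\le s(g)\|u\|_\theta$ on $\mathcal U$, so $s(g)\ge s_*$.

For the converse, fix $L$ and a sequence $(u_j)$ that is $\|\cdot\|_1$-dense in $\mathcal U$. The convex set $\{(\dot f(u_j)/L)_{j\le k}:\operatorname{Lip}(f)\le s_*\}$ has support function $z\mapsto s_*a_L(\sum_jz_ju_j)$. By (6), this is at least $\sum_jz_j\dot\psi(u_j)$. So the closure of the set contains $(\dot\psi(u_j))_{j\le k}$. Letting $k\to\infty$ in Lemma A.4 gives $f$ with $\operatorname{Lip}(f)\le s_*$ and $\dot f/L=\dot\psi$ on $\mathcal U$. Lemma A.3 then gives an influence statistic with $s(g)\le(1+\gamma_L)s_*$.

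*Variance, lower bound.* Let $u\in\mathcal U$. Since $\theta$ is interior, $\phi_i=\lambda_i^u/\lambda_i^\theta$ is bounded. Given the history on $[-1,0]$, the log-likelihood ratio of $\theta+zu/\sqrt T$ to $\theta$ is
$$\sum_i\int_0^T\big\{\log(1+z\phi_i/\sqrt T)\,dN_i-z\phi_i\lambda^\theta_i\,dt/\sqrt T\big\}.$$
The law of that history changes by $o(1)$ in total variation. The ergodic theorem and the martingale central limit theorem give local asymptotic normality with information $I_\theta(u)$. By the local asymptotic minimax theorem (van der Vaart, 1998, Chapter 8), every estimator $\mathcal A$, private or not, satisfies
$$\sup_{u\in\mathcal U}\ \liminf_{T\to\infty}\ \sup_{|z|\le1}T\,\mathbb E_{\theta+zu/\sqrt T}\big(\mathcal A-\psi(\theta+zu/\sqrt T)\big)^2\ge\sigma_*^2.\tag{7}$$
For an influence statistic $g$, take $\mathcal A$ to be $\psi(\theta)-\mathbb E_\theta g$ plus the average of $g$ over the observed windows. By Lemma A.1 and (P4), the left side of (7) equals $\sigma^2(g)$. So $\sigma(g)\ge\sigma_*$.

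*Variance, upper bound.* In the Hilbert space of weights, $\ell_\phi(u)=\langle\phi,\lambda^u/\lambda^\theta\rangle$ and $\|\lambda^u/\lambda^\theta\|^2=I_\theta(u)$. Lemma A.2 therefore shows that $\sigma_*<\infty$. The Riesz theorem gives $\phi^*$ in the closure of $\{\lambda^u/\lambda^\theta:u\in\mathcal U\}$ with $\|\phi^*\|=\sigma_*$ and $\ell_{\phi^*}=\dot\psi$ on $\mathcal U$.

Stationarity and the bound $\int_0^1\lambda_i^u(t;N)^2dt\le C(1+|N\cap(-1,1]|)^2\|u\|_2^2$ give $I_\theta(u)\le C\|u\|_2^2$. Hence $\|\ell_\phi\|_2\le C\|\phi\|$. Also $\|\ell_\phi\|_\infty\le C\sup|\phi|$. It follows that $\|\ell_{\phi^*}\|_\infty<\infty$: in the nonparametric model $\ell_{\phi^*}=\dot\psi$ by density, and in a finite-dimensional model $\phi^*$ is bounded.

Let $\phi^M$ equal $\phi^*$ when both $|\phi^*|$ and the number of events in the window are at most $M$, and zero otherwise. Then $\ell_{\phi^*}-\ell_{\phi^M}$ has bounded coefficients and tends to zero in $\|\cdot\|_2$. Correcting $g_{\phi^M}$ by Lemma A.2 gives influence statistics with $\sigma(g)\to\sigma_*$.

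The three statements about $V_\theta$ follow from the two infima. ∎

## D Proof of Theorem 3

Consider the effect of one added event on Algorithm 1. It creates at most one trigger. It destroys at most one event trigger and one integer trigger. It alters the record of at most one event trigger and one integer trigger. Each of these five changes replaces at most one retained record, and each replacement moves the vector of sums by at most $4$ in $\ell_1$. So the $\ell_1$ and $\ell_2$ sensitivities are at most $20$. The Laplace and Gaussian mechanisms give the stated guarantees for $\hat\theta$.

The pilot reads only $(0,T_0]$, and the integral in Algorithm 2 reads only $(2T_0,T]$. If the differing event lies in the first interval, the output is a post-processing of $\hat\theta$. Otherwise $\hat\theta$ has the same law under both inputs. Given $\hat\theta$, the averaged statistic has sensitivity at most $s(g)/T_1$, so the last step is private. Both guarantees are preserved by averaging over $\hat\theta$. ∎

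## E Proof of Theorem 4

*The pilot.* Triggers are stopping times, and triggers of one kind are at least one time unit apart. On the infinite time axis, the records of kind $j$ are therefore independent with sub-density $q^\theta_{ij}$.

The indicators that successive unit intervals contain a trigger of a given kind have mean at least $c$. They are exponentially mixing by (P1). A centered sum of $k$ bounded, stationary, exponentially mixing variables has fourth moment $O(k^2)$ (Yokoyama, 1980). So, for small $c_0$, padding is needed with probability $O(T_0^{-2})$.

Outside this event, $\hat q$ is a noisy projection estimator based on independent records, as in Wasserman and Zhou (2010). Its $L^1$ bias is $O(m^{-\beta})$. Each of its $O(m)$ coefficients $A,A'$ has an error with $L^4(\mathbb P)$ norm at most $C(n^{-1/2}+(n\epsilon)^{-1})\le CLr$. The stochastic $L^1$ error of $\hat q$ is at most $C$ times the sum of the absolute coefficient errors.

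We can invert the map $\theta\mapsto q^\theta$ by
$$\eta_i+h_{ij}(\tau)=\frac{q^\theta_{ij}(\tau)}{1-\sum_k\int_0^\tau q^\theta_{kj}},$$
and the denominator is at least $c$. So $\|\theta-\theta'\|_1\le C\|q^\theta-q^{\theta'}\|_1$. Since $\Theta$ is bounded, we obtain
$$\sup_{\theta\in\Theta}\big(\mathbb E_\theta\|\hat\theta-\theta\|_1^4\big)^{1/4}\le C(m^{-\beta}+mLr+T_0^{-1/2})\le CLr^{\beta/(\beta+1)}.\tag{8}$$

*The correction.* By (P1), we may replace the data after time $2T_0$ by a copy independent of the pilot. The output is bounded, so this changes the risk by $O(e^{-cT_0})$.

Condition on $\hat\theta$, and put $\zeta=\|\hat\theta-\theta_T\|_1$. Since $\theta_T-\hat\theta\in\mathcal U$, the first-order terms cancel in the bias. By Lemma A.1 and Assumption 2,
$$|\psi(\hat\theta)-\psi(\theta_T)+\mathbb E_{\theta_T}g-\mathbb E_{\hat\theta}g|\le CL^3\zeta^2 .$$
Clipping cannot increase the error. By (P4), $T$ times the conditional risk is at most
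$$(1+o(1))\{\sigma^2_{\hat\theta}(g)+\nu\kappa_Ts(g)^2\}+CL^4\zeta^{1/2}+CTL^6\zeta^4+o(1).$$
We have $Tr^2\le2(1+\kappa_T)$ and $4\beta/(\beta+1)>2$. So by (8), the terms involving $\zeta$ have expectation $o(1+\kappa_T)$.

Fix an influence statistic $g^0$ at $\theta$. Add to it the statistic that Lemma A.2 gives at $\hat\theta$ for
$$\ell=(\dot\psi_{\hat\theta}-\dot\psi_\theta)-(\dot g^0_{\hat\theta}-\dot g^0_\theta).$$
Here $\|\ell\|_\infty$ is bounded and tends to zero in probability. After a time shift, the sum is feasible in Step 2 for large $T$. So the expected objective is at most $\sigma_\theta^2(g^0)+\nu\kappa_Ts(g^0)^2+o(1+\kappa_T)$.

It remains to take the infimum over $g^0$. We may pass to a subsequence on which $\kappa_T/(1+\kappa_T)$ converges. The function $t\mapsto\inf_{g^0}\{(1-t)\sigma_\theta^2(g^0)+t\nu s(g^0)^2\}$ is concave and upper semicontinuous on $[0,1]$, hence continuous. The claim follows. ∎

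## F Proof of Theorem 5

Since $\sigma_*,s_*>0$, Theorem 2 shows that $V_\theta(\kappa)/(1+\kappa)$ is bounded away from zero. The upper bounds in (a) and (b) therefore follow from Theorems 2–4. If $\kappa_T\to\infty$, Appendix E also gives
$$T\epsilon|\hat\psi-\psi(\theta_T)|\le s(g)|\xi|+o_{\mathbb P}(1),\qquad s(g)\le s_*+o_{\mathbb P}(1).$$
This proves the upper bound in (c).

For the lower bounds, pass to a subsequence with $\kappa_T\to\kappa\in[0,\infty]$. If $\kappa=0$, use (7). Assume from now on that $\kappa>0$, so that $\epsilon\to0$.

### F.1 The bound $V_\theta(\kappa_T)/T$

Suppose that private algorithms $\mathcal A$ of either kind have $(T\epsilon)^2$ times their maximal local risk tending to $A<\infty$ along a subsequence. We will extract an influence statistic from them and conclude that
$$A\ge\inf_g\{s(g)^2+\sigma^2(g)/\kappa\},\tag{9}$$
where $1/\infty=0$. The right side is the limit of $V_\theta(\kappa_T)/\kappa_T$, so (9) is the required bound.

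*Step 1: localize.* Fix $L$, $k$ and $R$, and let $(u_j)$ be as in Appendix C. For $z\in[-R,R]^k$, put
$$u_z=\sum_{j\le k}z_ju_j,\qquad\theta_z=\theta+\frac{u_z}{T\epsilon},\qquad M=\max_z|\dot\psi(u_z)| .$$
Let $Z$ be $T\epsilon(\mathcal A-\psi(\theta))$ clipped to $[-M,M]$. Then
$$\sup_z\mathbb E_z(Z-\dot\psi(u_z))^2\le A+o(1).\tag{10}$$
In Steps 2–4, implied constants may depend on $L$, $k$ and $R$.

*Step 2: use privacy.* Let $\mu(x)$ and $v(x)$ be the mean and variance of $Z$ on input $x$. Uniformly over $x\sim x'$,
$$|\mu(x')-\mu(x)|\le\epsilon\big(\sqrt{v(x)}+o(1)\big),\qquad|v(x')-v(x)|=O(\epsilon).\tag{11}$$
To prove this, let $Q$ and $Q'$ be the two output laws.

- Under GDP, they are a common post-processing of $\mathcal N(0,1)$ and $\mathcal N(\epsilon,1)$ (Dong et al., 2022). So $\chi^2(Q'\|Q)\le e^{\epsilon^2}-1$.
- Under $(\epsilon,\delta)$-DP, the measure $|Q'-Q|$ is at most $(e^\epsilon-1)Q$ plus a measure of mass $2\delta$.

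In both cases, integrating $Z-\mu(x)$ against $Q'-Q$ and applying Cauchy–Schwarz gives the first bound. In both cases the total variation distance is $O(\epsilon)$, which gives the second.

By (P1), deleting the blocks before time $0$ changes the output law by $O(\epsilon)$ in total variation. So (10) still holds when the input is $(Y_1\cup\dots\cup Y_n)\cap(0,T]$. Here $Y_1,\dots,Y_n$ are the independent blocks after time $0$, and $n=\lceil T/L\rceil$.

*Step 3: project onto single blocks.* Let $\mu_{b,z}(y)$ be the mean of $\mu$ when block $b$ is set to the appropriate shift of $y$ and the other blocks are drawn under $\theta_z$. Define
$$f_{T,z}(y)=\frac1{n\epsilon}\sum_{b=1}^n\{\mu_{b,z}(y)-\mu_{b,z}(\emptyset)\}.$$
By (11), $\operatorname{Lip}(f_{T,z})\le M+1$ for large $T$. Fixing one block at $y$ changes the mean of $v$ by $O(\epsilon(|y|+1))$. So for each fixed pair $y\sim y'$, uniformly in $z$,
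$$|f_{T,z}(y)-f_{T,z}(y')|\le\sqrt{\mathbb E_zv}+o(1).\tag{12}$$
Independence gives Hájek's inequality $\sum_b\operatorname{Var}_z\mu_{b,z}\le\operatorname{Var}_z\mu$. By Cauchy–Schwarz,
$$\operatorname{Var}_zf_{T,z}\le\frac{\operatorname{Var}_z\mu}{n\epsilon^2}\le L\kappa_T\operatorname{Var}_z\mu.\tag{13}$$
In (2), the factor $\lambda^u$ is a sum over blocks. Hence
$$\frac{\partial}{\partial z_j}\mathbb E_z\mu=\frac nT\,\dot f_{T,z}(u_j).\tag{14}$$
In (13) and (14), the variance and derivative of $f_{T,z}$ are taken at $\theta_z$. Taking them at $\theta$ instead changes them by $o(1)$, by (P1), (P2) and Lemma A.1.

*Step 4: average over $z$.* As in the proof of the van Trees inequality (Gill and Levit, 1995), use the prior density $\varpi(z)=\prod_jR^{-1}\cos^2(\pi z_j/2R)$. It vanishes on the boundary and has $\int(\partial_j\varpi)^2/\varpi=\pi^2/R^2$. Integration by parts and (10) give
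$$\Big|\int\partial_j\mathbb E_z\mu\ \varpi\,dz-\dot\psi(u_j)\Big|=\Big|\int(\mathbb E_z\mu-\dot\psi(u_z))\,\partial_j\varpi\,dz\Big|\le\frac{\pi\sqrt A}{R}+o(1).$$
By (10), we also have $\int(\mathbb E_zv+\operatorname{Var}_z\mu)\,\varpi\,dz\le A+o(1)$.

Put $f_T=\int f_{T,z}\,\varpi\,dz$. Pass to a subsequence on which $\int\mathbb E_zv\ \varpi$, $\int\operatorname{Var}_z\mu\ \varpi$ and the $\dot f_T(u_j)$ all converge. By (12)–(14), Jensen's inequality and Lemma A.4, there is $f$ with
$$\operatorname{Lip}(f)^2+\frac{\operatorname{Var}f}{L\kappa}\le A,\qquad\Big|\frac{\dot f(u_j)}L-\dot\psi(u_j)\Big|\le\frac{\pi\sqrt A}R\quad(j\le k).$$
Let $k=R\to\infty$, and apply Lemma A.4 again along a subsequence on which the Lipschitz constants and variances converge. The first inequality persists, and now $\dot f/L=\dot\psi$ on $\mathcal U$. Lemma A.3 and $L\to\infty$ prove (9).

### F.2 The Laplace bound

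Let $\kappa=\infty$, and let $\mathcal A$ be $(\epsilon,\delta)$-DP. Fix $u\in\mathcal U$ with $\dot\psi(u)=1$. Put $\theta_z=\theta+zu/(T\epsilon)$ and $Z=T\epsilon(\mathcal A-\psi(\theta))$. Fix $z\in\mathbb R$, $t>0$ and $\gamma\in(0,1/2)$.

Let $P(x)$ be the probability that $Z>z+t$ on input $x$. Let $H$ be the standard Laplace distribution function. Define $G(x)$ by clipping $P(x)$ to $[\gamma,1-\gamma]$ and applying $H^{-1}$.

Apply privacy to the event and to its complement. For $x\sim x'$ and every $y$ between $P(x)$ and $P(x')$, this gives
$$|P(x)-P(x')|\le(e^\epsilon-1)\min(y,1-y)+\delta .$$
Since $(H^{-1})'(y)=1/\min(y,1-y)$, we get $\operatorname{Lip}(G)\le e^\epsilon-1+\delta/\gamma=(1+o(1))\epsilon$.

By (P3), $\operatorname{Var}G\le CT\epsilon^2\to0$ under every parameter. So the probability of $Z>z+t$ is within $\gamma+o(1)$ of $H(\mathbb EG)$. By Definition 3 and Theorem 1,
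$$|\mathbb E_{z+2t}G-\mathbb E_zG|\le(1+o(1))\,\epsilon T\,\bar d(\theta_z,\theta_{z+2t})\to2t\|u\|_\theta .$$
Letting $\gamma\to0$ gives
$$\liminf_T\{\mathbb P_z(Z>z+t)+\mathbb P_{z+2t}(Z\le z+t)\}\ge\min_a\{H(a)+1-H(a+2t\|u\|_\theta)\}=e^{-t\|u\|_\theta}.$$
Integrate over $z\in[-R,R-2t]$. For $t<R$, Fatou's lemma gives
$$\liminf_T\frac1{2R}\int_{-R}^R\mathbb P_z(|Z-z|\ge t)\,dz\ge(1-t/R)\,e^{-t\|u\|_\theta}.\tag{15}$$
Uniformly for $|z|\le R$, the error $T\epsilon(\mathcal A-\psi(\theta_z))$ differs from $Z-z$ by $o(1)$. The infimum of $\|u\|_\theta$ over our choices of $u$ is $1/s_*$. Applying (15) at thresholds slightly above $t$ and letting $R\to\infty$ proves (c).

Finally, multiply (15) by $2t$, integrate over $t\in(0,R)$, and use Fatou's lemma again. Letting $R\to\infty$ and optimizing over $u$ gives $\liminf(T\epsilon)^2R_T\ge2s_*^2$. ∎

## G Proof of Proposition 6

(a) By (2) and stationarity,
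$$\dot g(u)=\sum_i\mathbb E\Big[\lambda_i^u(0;N)\int\{g((N\cup\Gamma_{0,i})-a)-g(N-a)\}\,da\Big]\le s(g)J_\theta(u).$$
For $u\ge0$, the block function $f(y)=|y|$ has $\dot f(u)/L=J_\theta(u)$. Equality follows from (6).

(b) Here the process is Poisson and each cascade is a single point. Let $u_i=-1$ and $u_{i1}\equiv1$ for $i\ge2$, with all other entries zero. Then $\dot\psi(u)=d-1$.

Write $\nabla_{t,i}f$ for the change in $f$ when $(t,i)$ is added. Let $\operatorname{Lip}(f)\le1$. Applying the Mecke formula to (2), first in type 1 and then in the other types, gives
$$\dot f(u)=\sum_{i\ge2}\int_0^{L-1}\!\!\int_a^{a+1}\mathbb E\,\nabla_{a,1}\nabla_{t,i}f\,dt\,da+O(d)
=\int_0^{L-1}\mathbb E\Big[\nabla_{a,1}f\sum_{i\ge2}\big(Y_i(a,a+1]-1\big)\Big]da+O(d).$$
The inner sum is centered with variance $d-1$. So $a_L(u)\le\sqrt{d-1}+O(d/L)$, and (6) gives $s_*\ge\sqrt{d-1}$.

Next let $\phi$ be the indicator of a type-1 event in $[-1,0)$, minus its mean. Then $|\phi|\le1$. For any direction $v$, the Mecke formula gives $\mathbb E[\phi\lambda_i^v(0;N)]=e^{-1}\int v_{i1}$. Summing over $i\ge2$ gives $\dot\psi(v)\le eJ_\theta(v)$.

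The last claim follows from the continuity in Theorem 1, together with $J_\theta(v)\ge c\|v\|_1$ and the bound $|J_\theta(v)-J_{\theta'}(v)|\le C\|\theta-\theta'\|_1\|v\|_1$ given by (P2). ∎
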